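\documentclass[10pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\begin{document}

\title{Series Expansions for $C[0,1]$ Using ReLU and Softplus:\\ A Short Proof and a Correction}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The main theorem of Ganesh, Bose and Rajagopalan asserts that the dyadic ReLU functions form a Schauder basis for $C[0,1]$, and gives an explicit expansion with bounded coefficient functionals. The basis assertion is false, so the theorem cannot be proved as stated. We prove the rest of it in a few lines, using only uniform continuity. The same argument gives new coefficients for which the series converges term by term. Thus the system has every property of a Schauder basis except uniqueness, and we show that no choice of ReLU functions can have that as well.
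\end{abstract}

\section{Introduction}

A network with one hidden layer and activation $\sigma$ computes a partial sum of a series
\begin{gather}\label{eq:ridge}
\sum_{i=1}^{\infty} c_i\,\sigma(w_ix+b_i).
\end{gather}
Density theorems such as that of \citet{Cybenko1989} allow all the parameters to change with the target function and the accuracy. It is a stronger requirement to fix $w_i$ and $b_i$ once, and to represent each $f\in C[0,1]$ by (\ref{eq:ridge}) with $c_i$ depending linearly and continuously on $f$.

\citet[Theorem 1]{Ganesh2025} state such a result for the ReLU function $r$. Their theorem makes two assertions:
\begin{itemize}
\item[(A)] the functions $1$, $x$, $r(2^nx-k)$ and $r(2^nx-(k+\frac12))$, for $n\ge0$ and $0\le k<2^n$, form a Schauder basis for $C[0,1]$;
\item[(B)] every $f\in C[0,1]$ equals the iterated sum (\ref{eq:main}) below, whose coefficient functionals are bounded.
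\end{itemize}
Assertion (A) is false, under their definition of a basis, which is the usual one. On $[0,1]$ we have
\begin{gather}\label{eq:dependent}
r(x)=x, \qquad r(2x-1)=2\,r(x-\tfrac12),
\end{gather}
so the system is linearly dependent and expansions in it are not unique. We therefore do not prove the theorem at its stated strength. We prove (B) in full (Theorem~\ref{thm:main}), and we prove (A) with only the uniqueness requirement removed (Theorem~\ref{thm:frame}). The latter needs new coefficients, since those of (B) can give a divergent series when the terms are added one at a time. It carries over to Softplus functions (Theorem~\ref{thm:softplus}). Finally, (A) cannot be rescued by deleting repetitions, by reordering, or by choosing other weights and biases (Theorem~\ref{thm:negative}).

The original proof of (B), the only one we know of, starts from the theorem that the hat functions form a basis. It then checks in five cases that a hat is a combination of three ReLU functions, substitutes this into the hat expansion, and regroups. The same passage from hats to ReLU functions is used, for example, by \citet{Dung2021}. Our proof needs neither the basis theorem, nor the case analysis, nor the regrouping. We observe that the coefficients in (B) are the changes of slope of the difference of two successive interpolants of $f$, so the series telescopes. Both ingredients are classical. Writing a broken line as a sum of one term per corner goes back to \citet{Lebesgue1898}, and telescoping dyadic interpolants is the idea behind the basis of \citet{Faber1910} and \citet{Schauder1927}.

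In Banach space theory, a system that gives expansions without uniqueness is called a Schauder frame. \citet{Freeman2021} show that in a separable space with the bounded approximation property, the vectors of a Schauder frame can be drawn from any set with dense span. The existence of some ReLU frame follows from their result. Theorem~\ref{thm:frame} gives explicit coefficients for the particular sequence in (A), in its given order. Its proof borrows from \citet{Pelczynski1971} the device of dividing a block into many small equal copies.

Our negative result concerns single ReLU units. It does not affect bases whose elements are whole ReLU networks, such as the hats, or the bases of Lebesgue spaces in \citet{Daubechies2022} and \citet{Billner2026}.

\section{Preliminaries}

All functions are real and are restricted to $[0,1]$, and $\|\cdot\|$ is the supremum norm. We write
\begin{gather*}
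r(x)=\max(x,0), \qquad p_a(x)=\frac{\ln(1+e^{ax})}{a} \quad (a>0)
\end{gather*}
for the ReLU and Softplus functions.

A sequence $\{e_i\}$ in a Banach space $X$, together with bounded linear functionals $\{c_i\}$, is a \emph{Schauder frame} if $f=\sum_i c_i(f)e_i$ in norm for every $f\in X$. It is a \emph{Schauder basis} if, moreover, no other scalars represent $f$. In that case $c_i(e_j)=\delta_{ij}$, so no element of a basis lies in the closed span of the others.

For $f\in C[0,1]$ let $\omega(\delta)=\max\{|f(x)-f(y)|:|x-y|\le\delta\}$, which tends to $0$ with $\delta$ by uniform continuity. Let $L_nf$ be the function that agrees with $f$ at the points $k/2^n$ and is affine between consecutive ones. Put
\begin{gather}\label{eq:alpha}
\alpha_0=f(0), \qquad \alpha_1=f(1)-f(0), \qquad
\alpha_{n,k}=2f\Big(\frac{k+\frac12}{2^n}\Big)-f\Big(\frac{k}{2^n}\Big)-f\Big(\frac{k+1}{2^n}\Big)
\end{gather}
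for $n\ge0$ and $0\le k<2^n$, and put $\alpha_{n,-1}=0$.

These are the numbers that \citet{Ganesh2025} introduce as the coefficients of $f$ with respect to $1$, $x$ and the hats of height $\frac12$ on the intervals $[k/2^n,(k+1)/2^n]$. Indeed, hats of level at least $n$ vanish at all the points $k/2^n$. So the terms of the hat expansion before level $n$ sum to $L_nf$, and the coefficient of a hat of level $n$ is twice the value of $f-L_nf$ at its peak. This only matches the notation; the proofs use (\ref{eq:alpha}) alone.

\section{ReLU Expansion}

The following is assertion (B), with explicit bounds.

\begin{theorem}\label{thm:main}
For every $f\in C[0,1]$,
\begin{gather}\label{eq:main}
f=\alpha_0+\alpha_1x+\sum_{n=0}^{\infty}\sum_{k=0}^{2^n-1}\Big\{(\alpha_{n,k}+\alpha_{n,k-1})\,r(2^nx-k)-2\alpha_{n,k}\,r\big(2^nx-(k+\tfrac12)\big)\Big\}.
\end{gather}
The series over $n$ converges uniformly, and keeping the levels $n<N$ leaves an error of at most $\omega(2^{-N})$. Each coefficient is a linear functional of $f$ of norm at most $8$.
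\end{theorem}

We need only the formula for a broken line. Its second assertion is not used until Theorem~\ref{thm:frame}.

\begin{lemma}\label{lem:slope}
Let $0=t_0<\dots<t_M=1$, and let $g$ be continuous, with $g(0)=0$ and with constant slope $\mu_j$ on $[t_j,t_{j+1}]$. Put $\mu_{-1}=0$. Then
\begin{gather*}
g(x)=\sum_{j=0}^{M-1}(\mu_j-\mu_{j-1})\,r(x-t_j),
\end{gather*}
and each partial sum has norm at most $\max_j|\mu_j|$.
\end{lemma}

\begin{proof}
The sum over $j\le J$ vanishes at $0$ and has slope $\mu_{\min(i,J)}$ on $[t_i,t_{i+1}]$. Both claims follow.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
The broken line $D_n=L_{n+1}f-L_nf$ is $0$ at the points $k/2^n$ and is $\alpha_{n,k}/2$ at the midpoints $(k+\frac12)/2^n$. Its successive slopes are therefore $2^n$ times
\begin{gather}\label{eq:slopes}
\alpha_{n,0},\ -\alpha_{n,0},\ \alpha_{n,1},\ -\alpha_{n,1},\ \dots
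\end{gather}
Since $2^nr(y)=r(2^ny)$, Lemma~\ref{lem:slope} says that $D_n$ is the $n$th inner sum in (\ref{eq:main}). As $\alpha_0+\alpha_1x=L_0f$, the terms before level $N$ add up to $L_Nf$. Now $L_Nf(x)$ is a weighted average of two values of $f$ taken within $2^{-N}$ of $x$, so
\begin{gather}\label{eq:error}
\|f-L_Nf\|\le\omega(2^{-N})\to0.
\end{gather}
The bound on the coefficients is read off from (\ref{eq:alpha}).
\end{proof}

{\em Remarks:} Each inner sum in (\ref{eq:main}) must be completed before the limit is taken. For $f(x)=\sqrt{x}$ we have $\alpha_{n,0}=(\sqrt2-1)2^{-n/2}$, so the first term of level $n$ is
\begin{gather*}
\alpha_{n,0}\,r(2^nx)=(\sqrt2-1)\,2^{n/2}x.
\end{gather*}
Summed term by term, the series therefore diverges at every $x>0$. Keeping the pairs in braces together does not help, since the first pair equals $\alpha_{n,0}(1-2^nx)$ for $x\ge2^{-n-1}$. So the argument for (A) in \citet{Ganesh2025} has two gaps. It does not address uniqueness, and it assumes that convergence survives when each hat is split into its three terms.

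The second gap can be closed by using the redundancy in (\ref{eq:dependent}). Each function of level $m$ reappears, up to a scalar, at all later levels, so $D_m$ can be spread over many levels.

\begin{theorem}\label{thm:frame}
There are linear functionals $c_{n,j}$ on $C[0,1]$, of norm at most $8\cdot2^{-n}$, such that for every $f$
\begin{gather}\label{eq:frame}
f=\alpha_0+\alpha_1x+\sum_{n\ge0,\ 0\le j<2^{n+1}}c_{n,j}(f)\,r\big(2^nx-\tfrac j2\big),
\end{gather}
with uniform convergence term by term in the dictionary order of $(n,j)$. That is, the functions in (A) form a Schauder frame for $C[0,1]$.
\end{theorem}

\begin{proof}
Given $n$, let $m=\lfloor\log_2(n+1)\rfloor$ and $g_n=2^{-m}D_m$. Each $m\ge0$ arises from exactly $2^m$ consecutive values of $n$. Since $m\le n$, the function $g_n$ has a constant slope $\mu_{n,j}$ on $[j/2^{n+1},(j+1)/2^{n+1}]$. By (\ref{eq:slopes}), this slope is one of the functionals $\pm\alpha_{m,k}$. Put $\mu_{n,-1}=0$ and
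\begin{gather*}
c_{n,j}=2^{-n}(\mu_{n,j}-\mu_{n,j-1}),
\end{gather*}
which has norm at most $8\cdot2^{-n}$. By Lemma~\ref{lem:slope}, level $n$ of (\ref{eq:frame}) sums to $g_n$, and its partial sums have norm at most $\max_k|\alpha_{m,k}|\le2\omega(2^{-m})$. The terms before level $n$ sum to
\begin{gather*}
L_mf+\theta D_m=(1-\theta)L_mf+\theta L_{m+1}f, \qquad \theta=\frac{n+1-2^m}{2^m}\in[0,1).
\end{gather*}
By (\ref{eq:error}), every partial sum of (\ref{eq:frame}) that ends in level $n$ is thus within $3\omega(2^{-m})$ of $f$. This tends to $0$ as $n\to\infty$.
\end{proof}

\section{Softplus Expansion}

Following \citet{Ganesh2025}, we treat Softplus as a small perturbation of ReLU. The proof is the standard Neumann series argument, applied to frames by \citet{Christensen1997}.

\begin{theorem}\label{thm:softplus}
Let $a_n>0$ satisfy $q=16\ln2\sum_{n\ge0}1/a_n<1$. Then $1$, $x$ and the functions $p_{a_n}(2^nx-\frac j2)$, for $n\ge0$ and $0\le j<2^{n+1}$ in dictionary order, form a Schauder frame for $C[0,1]$.
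\end{theorem}

\begin{proof}
We have $0\le p_a(y)-r(y)=a^{-1}\ln(1+e^{-a|y|})\le(\ln2)/a$. Hence the series
\begin{gather*}
Eh=\sum_{n,j}c_{n,j}(h)\,(p_{a_n}-r)\big(2^nx-\tfrac j2\big)
\end{gather*}
converges absolutely, and defines an operator on $C[0,1]$ with $\|E\|\le\sum_n2^{n+1}\cdot8\cdot2^{-n}(\ln2)/a_n=q<1$. Given $f$, let $h=(I+E)^{-1}f$. Adding the series for $Eh$ to the expansion (\ref{eq:frame}) of $h$ gives
\begin{gather*}
f=\alpha_0(h)+\alpha_1(h)\,x+\sum_{n,j}c_{n,j}(h)\,p_{a_n}\big(2^nx-\tfrac j2\big),
\end{gather*}
and these coefficients are bounded linear functionals of $f$.
\end{proof}

The parameters in \citet[Theorem 3]{Ganesh2025} are $a_n=32K\,4^n\ln2$, where $K\ge1$ is a basis constant. They give $q=2/(3K)<1$, so the expansion asserted there does exist. The system is again not a basis, because its element $x$ is the uniform limit of $2^{-n}p_{a_n}(2^nx)$.

\section{Applications}

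Theorem~\ref{thm:main} contains the approximation bound of \citet[Theorem 7]{Ganesh2025}. The function $L_nf$ is a combination of the first $2^{n+1}$ functions in (A). Given $N\ge2$, choose $n$ with $2^{n+1}\le N<2^{n+2}$. If $f$ has Lipschitz constant $c$, then (\ref{eq:error}) shows that the first $N$ functions approximate $f$ to within $4c/N$.

Our last result shows that ``frame'' cannot be improved to ``basis'' in Theorem~\ref{thm:frame}, even with other ReLU functions and any finite number of auxiliary functions.

\begin{theorem}\label{thm:negative}
There is no Schauder basis for $C[0,1]$ in which all but finitely many elements have the form $c\,r(wx+b)$.
\end{theorem}

\begin{proof}
Suppose there is one. An element $c\,r(wx+b)$ that is not affine on $[0,1]$ is a nonzero multiple of $r(\varepsilon(x-t))$, with $\varepsilon=\pm1$ and $0<t<1$. Let $T_\varepsilon$ be the set of points $t$ that occur with the sign $\varepsilon$. The function $r(\varepsilon(x-t))$ depends continuously on $t$ in norm, and no basis element lies in the closed span of the others. Hence every point of $T_\varepsilon$ is isolated in $T_\varepsilon$.

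It follows that every open interval has an open subinterval that misses $T_\varepsilon$: if it contains a point of $T_\varepsilon$, take a short interval beside that point. Doing this for both signs in turn, we find a closed interval $J\subset(0,1)$ of positive length that misses $T_1\cup T_{-1}$. All but finitely many basis elements are affine on $J$, so the restrictions of the basis elements span a finite-dimensional subspace of $C(J)$. This subspace is closed, and so contains the restriction of every $f\in C[0,1]$. That is impossible, since these restrictions fill the infinite-dimensional space $C(J)$.
\end{proof}

\section{Conclusion}

The ReLU expansion of \citet{Ganesh2025} is a telescoping sum of interpolants, written in terms of changes of slope (Theorem~\ref{thm:main}). Their ReLU and Softplus systems are not Schauder bases, but both are Schauder frames (Theorems~\ref{thm:frame} and~\ref{thm:softplus}), and no basis of single ReLU units exists (Theorem~\ref{thm:negative}).

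The last proof depends on the fact that rescaling the argument of $r$ by a positive factor only multiplies the function by a scalar. This fails for the sigmoidal function $d(x)=r(x)-r(x-1)$, which leaves a question that we have not settled: can functions $d(w_ix+b_i)$, with freely chosen $w_i$ and $b_i$, form a Schauder basis for $C[0,1]$?

\end{document}
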